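\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\cT}{\mathcal{T}}

\title{Mirror Sinkhorn Revisited:\\ A Short Proof and a Correction of the Online Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirror Sinkhorn minimizes convex functions on a transport polytope with one row or column normalization per gradient step. We give a short analysis: the normalization cancels the subgradient of an $\ell_1$ penalty on the marginals, so the textbook argument for exponential weights applies directly to the penalized losses. The online theorem of Ballu and Berthet cannot be proved as printed, because each of its three inequalities has a counterexample. We prove corrected forms of all three, for the same class of losses and with the same right-hand sides or smaller ones.
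\end{abstract}

\section{Introduction}

An entropic mirror descent step on a transport polytope is a matrix scaling problem, usually solved by an inner loop of Sinkhorn normalizations \citep{cuturi}. \citet{bb} proposed to keep only one normalization per step, and called the method \emph{Mirror Sinkhorn}. Their main and most general guarantee is their Theorem~3.1. It concerns a stream of convex Lipschitz losses, and bounds the regret, the cumulative violation of the marginal constraints, and the regret after rounding.

Their proof goes through the distance between consecutive iterates. A three-point identity produces the relative entropy between them, and Pinsker's inequality turns it into a squared $\ell_1$ distance. A second lemma compares this distance with the constraint violation. The gradient term is then moved from one iterate to the other, and a square is completed. \citet{calo} also use the three-point route, for couplings of Markov chains. We know of no shorter analysis in the literature.

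Our proof replaces these steps by one display. It follows the analysis of exponential weights by Hoeffding's lemma \citep[Theorem~2.2]{cbl}. The closest earlier argument is that of \citet{hw} on the Birkhoff polytope. They use the fact that the progress made by a normalization depends on the comparator only through its marginals, but they rebalance the matrix between rounds. To handle unbalanced iterates we use a penalty that the algorithm cannot see. This invariance was observed for differentiable penalties by \citet[Proposition~2.1]{bb}, who do not use it in their convergence proofs.

The statement also needs repair. \citet{op} showed that entropic mirror descent with decreasing stepsizes can have linear regret, and their example carries over to Mirror Sinkhorn. The known remedies are a constant stepsize and the stabilization of \citet{fang}. The bound on the cumulative violation fails for a different reason, and it fails for constant stepsizes too. What survives is a bound on the violation of the average, as in online learning with long-term constraints \citep{mjy}. Our proof of it is a multiplicative analogue of the classical argument that controls average infeasibility by the size of the dual variables \citep{no}.

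\paragraph{Our contributions.}
\begin{itemize}
\item We prove in a few lines \textbf{one inequality} from which all the regret bounds follow. A second short argument bounds the violation of the average iterate, with no logarithmic factor (Theorem~\ref{thm:key}).
\item We give \textbf{counterexamples} to the three assertions of the printed theorem. No change of constants can save them (Proposition~\ref{prop:false}).
\item We prove the \textbf{corrected theorem} within the printed constants (Theorem~\ref{thm:online}). For a fixed objective the original statement holds up to constants (Corollary~\ref{cor:fixed}). Some of our constants in that case exceed the printed ones, which rest on an incorrect form of Pinsker's inequality.
\end{itemize}

\paragraph{Notations.}
We write $\Delta_{m\times n}$ for the nonnegative $m\times n$ matrices of total mass one, and $r(\gamma)$, $s(\gamma)$ for the vectors of row sums and column sums of $\gamma$. The inner product $\langle\cdot,\cdot\rangle$, the norms, the product $\odot$, powers, $\exp$ and $\log$ are all entrywise.

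\section{Problem and methods}

Let $\mu\in\mathbb R^m$ and $\nu\in\mathbb R^n$ be probability vectors with positive entries. We take $m,n\ge2$, since otherwise there is only one coupling. The constraint violation, the transport polytope and the constant $\delta$ are
\begin{gather*}
c(\gamma)=\|r(\gamma)-\mu\|_1+\|s(\gamma)-\nu\|_1,\qquad
\cT=\{\gamma\in\Delta_{m\times n}:c(\gamma)=0\},\\
\delta=\|\log\mu\|_\infty+\|\log\nu\|_\infty\ \ge\ \log4 .
\end{gather*}

\subsection{Mirror Sinkhorn}

The algorithm starts at $\gamma_1=\mu\nu^\top$. Given a matrix $g_t$ and a stepsize $\eta_t>0$, it forms
\begin{equation}\label{eq:update}
\gamma'_{t+1}=\gamma_t\odot\exp(-\eta_tg_t).
\end{equation}
It obtains $\gamma_{t+1}$ by scaling the rows of $\gamma'_{t+1}$ to have sums $\mu$ if $t$ is even, and its columns to have sums $\nu$ if $t$ is odd. Thus $\gamma_t$ is a positive probability matrix, and \emph{the marginal of $\gamma_t$ that step $t$ does not normalize is already exact}. We set $\bar\gamma_T=\frac1T\sum_{t\le T}\gamma_t$.

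In the online setting $g_t$ is a gradient, or any subgradient, at $\gamma_t$ of a convex loss $f_t:\Delta_{m\times n}\to\mathbb R$ that is $B$-Lipschitz for $\|\cdot\|_1$. Moving a little mass between two entries of $\gamma_t$ shows that any two entries of $g_t$ differ by at most $2B$. Adding a constant to $g_t$ affects neither the iterates nor the subgradient inequality, so we may assume $\|g_t\|_\infty\le B$.

\subsection{Rounding}

The rounding map of \citet{awr} scales each row whose sum exceeds $\mu_i$ down to $\mu_i$, and then does the same for the columns. Call the result $\gamma''$, and put $a=\mu-r(\gamma'')$ and $b=\nu-s(\gamma'')$. Then $\rho(\gamma)=\gamma''+ab^\top/\|a\|_1$, the last term being omitted if $a=0$. For probability matrices, their argument gives half of the usual error bound.

\begin{lem}\label{lem:round}
If $\gamma\in\Delta_{m\times n}$, then $\rho(\gamma)\in\cT$ and $\|\rho(\gamma)-\gamma\|_1\le c(\gamma)$.
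\end{lem}

For a $B$-Lipschitz function $f$, both $f(\gamma)$ and $f(\rho(\gamma))$ are therefore at most the penalized value $f(\gamma)+Bc(\gamma)$.

\section{Theoretical guarantees}

We begin with the most general statement and then specialize it. The upper bounds are proved in Appendix~\ref{app:main}. The counterexamples, on which they do not depend, are in Appendix~\ref{app:false}.

\subsection{Arbitrary gradients}

\begin{thm}\label{thm:key}
For any matrices $g_t$, stepsizes $\eta_t>0$, numbers $\lambda_t\ge0$ and $\gamma\in\cT$,
\begin{equation}\label{eq:key}
\sum_{t=1}^T\eta_t\big(\langle g_t,\gamma_t-\gamma\rangle+\lambda_tc(\gamma_t)\big)
\le\frac\delta2+\frac12\sum_{t=1}^T\eta_t^2\big(\|g_t\|_\infty+\lambda_t\big)^2 .
\end{equation}
If $\|g_t\|_\infty\le B$ for all $t$, then also
\begin{equation}\label{eq:avg}
c(\bar\gamma_T)\le4(1-e^{-y}),\qquad\text{where } y=\frac\delta{2T}+\frac BT\sum_{t=1}^T\eta_t .
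\end{equation}
\end{thm}

\subsection{Online setting}

Write $\Lambda_T=\sqrt{\delta T}\,(2+\log T)$, and define the regrets before and after rounding by
\[
R_T=\max_{\gamma\in\cT}\sum_{t=1}^T\big(f_t(\gamma_t)-f_t(\gamma)\big),\qquad
\tilde R_T=\max_{\gamma\in\cT}\sum_{t=1}^T\big(f_t(\rho(\gamma_t))-f_t(\gamma)\big).
\]
We call $\eta_t=\frac1B\sqrt{\delta/t}$ the \emph{decreasing} stepsize and $\eta_t=\frac1B\sqrt{\delta/T}$ the \emph{constant} stepsize. Theorem~3.1 of \citet{bb} asserts that, with the decreasing stepsize,
\begin{equation}\label{eq:printed}
R_T\le\tfrac98B\Lambda_T,\qquad
\sum_{t=1}^Tc(\gamma_t)\le\tfrac32\Lambda_T,\qquad
\tilde R_T\le\tfrac98B\Lambda_T .
\end{equation}
Their proof uses $f_t(\gamma_t)+2Bc(\gamma_t)\ge f_t(\gamma)$ in every round. This holds when the comparator $\gamma$ minimizes every $f_t$ on $\cT$, but not in general.

\begin{prop}\label{prop:false}
All three inequalities in \eqref{eq:printed} fail for linear losses with $B=1$ and uniform marginals. Each of the following occurs for arbitrarily large $T$.
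\begin{itemize}
\item[(a)] With $m=n=2$ and the decreasing stepsize, $R_T=\tilde R_T\ge T/6$.
\item[(b)] With $m=n=T^{1/8}$ and either stepsize, $\sum_{t\le T}c(\gamma_t)\ge T^{5/8}/7$. Here $\delta=\frac14\log T$.
\end{itemize}
\end{prop}

In view of (b), we replace $\sum_tc(\gamma_t)$ by $Tc(\bar\gamma_T)$, so that the marginal errors are summed before the norm is taken. In view of (a), we must change the stepsize, the weights of the rounds, or the update. Any one of these changes restores the regret bounds.

\begin{thm}\label{thm:online}
Let the losses $f_t$ be convex and $B$-Lipschitz for $\|\cdot\|_1$, and let $T\ge1$.
\begin{itemize}
\item[(i)] With the constant stepsize,
\[
R_T\le B\sqrt{\delta T},\qquad Tc(\bar\gamma_T)\le4\sqrt{\delta T},\qquad \tilde R_T\le\tfrac52B\sqrt{\delta T}.
\]
\item[(ii)] With the decreasing stepsize,
\[
Tc(\bar\gamma_T)\le\min\big\{8\sqrt{\delta T},\ \tfrac32\Lambda_T\big\}.
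\]
Both regrets are at most $B\Lambda_T$ if their $t$-th terms are multiplied by the weights $w_t=T\eta_t/\sum_{k\le T}\eta_k$, whose mean is one.
\item[(iii)] Keep the decreasing stepsize, and replace \eqref{eq:update} by the stabilized update
\[
\gamma'_{t+1}=\big(\gamma_t\odot\exp(-\eta_tg_t)\big)^{\theta_t}\odot\gamma_1^{1-\theta_t},\qquad\theta_t=\eta_{t+1}/\eta_t .
\]
Then $R_T$ and $\tilde R_T$ are at most $\frac12B\sqrt\delta\,(9\sqrt T-7)\le\frac98B\Lambda_T$.
\end{itemize}
\end{thm}

The bounds in (i) are below the right-hand sides of \eqref{eq:printed} for $T\ge2$. For $T=1$ we have $c(\bar\gamma_1)=0$ and $\tilde R_1=R_1$. So the printed constants are met for every $T$.

\subsection{Fixed objective}

Suppose now that $f_t=f$ for all $t$, and let $\gamma^*$ minimize $f$ on $\cT$. None of the above changes is then needed.

\begin{cor}\label{cor:fixed}
Set $(K,K')=(1+2\log T,\ \frac12+4\log T)$ for the decreasing stepsize, and $(K,K')=(\frac52,\frac{17}4)$ for the constant one. Then
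\[
\max\{R_T,\tilde R_T\}\le KB\sqrt{\delta T},\qquad\sum_{t=1}^Tc(\gamma_t)\le K'\sqrt{\delta T},
\]
and both $f(\bar\gamma_T)$ and $f(\rho(\bar\gamma_T))$ are at most $f(\gamma^*)+KB\sqrt{\delta/T}$.
\end{cor}

This case is treated in Theorems~A.1 and~A.2 of \citet{bb}. Their constants come from the inequality $D_{\mathrm{KL}}(p,q)\ge2\|p-q\|_1^2$, whereas the correct factor in Pinsker's inequality is $\frac12$. The table compares the printed bounds, those that the same computation gives with the factor $\frac12$, and ours. The unit is $B\sqrt{\delta/T}$ for the objective gap at $\bar\gamma_T$ and $\sqrt{\delta/T}$ for the violation.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llccc}
\toprule
Stepsize&Quantity&Printed&With factor $\frac12$&Here\\
\midrule
decreasing&gap, rounded or not&$\frac98(2+\log T)$&$\frac{11}2+\frac92\log T$&$1+2\log T$\\
decreasing&$c(\bar\gamma_T)$&$\frac32(2+\log T)$&$\frac{19}3+6\log T$&$\min\{8,\text{printed}\}$\\
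constant&gap&$17/8$&$11/2$&$1$\\
constant&gap, rounded&$17/8$&$11/2$&$5/2$\\
constant&$c(\bar\gamma_T)$&$2$&$19/3$&$4$\\
\bottomrule
\end{tabular}
\end{center}

Our bounds improve on the corrected computation in every row. In three rows they exceed the printed value, by a factor of at most two. We neither prove nor refute those three printed values, nor the constants of \eqref{eq:printed} for a fixed objective. The printed value in the first row does hold for the weighted average $\frac1T\sum_tw_t\gamma_t$, by \eqref{eq:weighted} below and the convexity of $f+Bc$.

\section{Concluding remarks}

The regret of Mirror Sinkhorn is bounded in the same way as that of exponential weights run on the losses $f_t+Bc$, although the algorithm never computes the penalty. No estimate of $\|\gamma_{t+1}-\gamma_t\|_1$ is needed. The best constants for a fixed objective, and the worst-case growth of $\sum_tc(\gamma_t)$ for changing losses, are not determined here. We have not revisited the stochastic, strongly convex and tensor results of \citet{bb}.

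\appendix

\section{Main proofs}\label{app:main}

We use Hoeffding's lemma: for $p\in\Delta_{m\times n}$ and any matrix $h$,
\begin{equation}\label{eq:hoeffding}
\log\langle p,e^{-\eta h}\rangle\le-\eta\langle p,h\rangle+\tfrac12\eta^2\|h\|_\infty^2 .
\end{equation}
Indeed, the two sides agree to first order at $\eta=0$, and the second derivative of the left side is a variance of $h$, hence at most $\|h\|_\infty^2$.

\begin{proof}[Proof of Theorem~\ref{thm:key}, inequality \eqref{eq:key}]
Consider a row step; column steps are symmetric. Put
\[
h_{ij}=(g_t)_{ij}+\lambda_t\operatorname{sign}\big(r_i(\gamma_t)-\mu_i\big),\qquad
Z_i=\sum_j(\gamma_t)_{ij}e^{-\eta_th_{ij}} .
\]
The column sums of $\gamma_t$ are exact, so $\langle h,\gamma_t-\gamma\rangle=\langle g_t,\gamma_t-\gamma\rangle+\lambda_tc(\gamma_t)$. The added term is constant on each row, so the normalization cancels it: $(\gamma_{t+1})_{ij}=(\gamma_t)_{ij}e^{-\eta_th_{ij}}\mu_i/Z_i$. Let $L_t=\langle\gamma,\log\gamma_t-\log\gamma_1\rangle$. By $r(\gamma)=\mu$, Jensen's inequality and \eqref{eq:hoeffding},
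\begin{equation}\label{eq:step}
\begin{aligned}
L_t-L_{t+1}-\eta_t\langle h,\gamma\rangle
&=\sum_i\mu_i\log\frac{Z_i}{\mu_i}\le\log\sum_iZ_i\\
&\le-\eta_t\langle h,\gamma_t\rangle+\tfrac12\eta_t^2\big(\|g_t\|_\infty+\lambda_t\big)^2 .
\end{aligned}
\end{equation}
Summing over $t$ gives \eqref{eq:key} with $L_{T+1}$ in place of $\delta/2$. Finally, Jensen's inequality gives $L_{T+1}\le\langle\gamma,\log\gamma-\log\gamma_1\rangle$. This is at most $\delta/2$, because $\gamma_{ij}\le\sqrt{\mu_i\nu_j}\le e^{\delta/2}\mu_i\nu_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}, inequality \eqref{eq:avg}]
The update \eqref{eq:update} changes each entry, and so each row or column sum, by a factor between $e^{-B\eta_t}$ and $e^{B\eta_t}$. The marginal that is not being normalized is exact. Hence, at every step and for all $i,j$,
\[
\frac{r_i(\gamma_t)}{\mu_i}\cdot\frac{s_j(\gamma_t)}{\nu_j}\ge e^{-2B\eta_t}\frac{(\gamma_t)_{ij}}{(\gamma_{t+1})_{ij}} .
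\]
The product over $t\le T$ telescopes and is at least $e^{-2Ty}$, since $(\gamma_1)_{ij}\ge e^{-\delta}$ and $(\gamma_{T+1})_{ij}\le1$. The AM--GM inequality for the $2T$ factors on the left gives
\[
r_i(\bar\gamma_T)/\mu_i+s_j(\bar\gamma_T)/\nu_j\ge2e^{-y}\qquad\text{for all }i,j.
\]
A probability vector $r$ satisfies $\|r-\mu\|_1=2\sum_i(\mu_i-r_i)_+\le2(1-\min_ir_i/\mu_i)$. Apply this to both marginals of $\bar\gamma_T$ and add.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Scaling the rows removes mass $\sum_i(r_i(\gamma)-\mu_i)_+=\frac12\|r(\gamma)-\mu\|_1$. It does not increase any column sum, so scaling the columns removes at most $\frac12\|s(\gamma)-\nu\|_1$. Let $d\le c(\gamma)/2$ be the total mass removed. The vectors $a,b$ are nonnegative with sum $d$, so the added matrix has marginals $a,b$ and mass $d$. Hence $\rho(\gamma)\in\cT$ and $\|\rho(\gamma)-\gamma\|_1\le2d$.
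\end{proof}

\subsection{Online setting}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Fix $\gamma\in\cT$ and put $E_t=f_t(\gamma_t)+Bc(\gamma_t)-f_t(\gamma)$. By Lemma~\ref{lem:round}, $E_t$ bounds the $t$-th term of both regrets. Take $\lambda_1=0$ and $\lambda_t=B$ for $t\ge2$. By convexity and $c(\gamma_1)=0$, we have $E_t\le\langle g_t,\gamma_t-\gamma\rangle+\lambda_tc(\gamma_t)$. So \eqref{eq:key} gives
\begin{equation}\label{eq:E}
\sum_{t=1}^T\eta_tE_t\le
\begin{cases}\frac52\delta&\text{for the constant stepsize,}\\
\delta(1+2\log T)&\text{for the decreasing stepsize.}\end{cases}
\end{equation}

\emph{Regrets in (i).} Divide \eqref{eq:E} by the stepsize to bound $\tilde R_T$. For $R_T$, take all $\lambda_t=0$ instead, so that the right side of \eqref{eq:key} is at most $\delta$.

\emph{Regrets in (ii).} We have $\sum_{t\le T}t^{-1/2}\ge2(\sqrt{T+1}-1)\ge2T/(\sqrt T+\frac32)$ and $\frac12+\log T\le\sqrt T$. Therefore
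\begin{equation}\label{eq:weighted}
\sum_{t=1}^Tw_tE_t\le B\sqrt\delta\,\big(\tfrac12+\log T\big)\big(\sqrt T+\tfrac32\big)\le B\Lambda_T .
\end{equation}

\emph{Regrets in (iii).} Define $h$ as before, and let $Z_i$ be the row sums of the stabilized update with $h$ in place of $g_t$. H\"older's inequality gives $\sum_iZ_i\le\langle\gamma_t,e^{-\eta_th}\rangle^{\theta_t}$, so \eqref{eq:step} becomes
\[
\theta_t\big(L_t-\eta_t\langle h,\gamma\rangle\big)-L_{t+1}
\le\theta_t\big(-\eta_t\langle h,\gamma_t\rangle+\tfrac12\eta_t^2(B+\lambda_t)^2\big).
\]
Dividing by $\theta_t\eta_t=\eta_{t+1}$ gives $E_t\le L_{t+1}/\eta_{t+1}-L_t/\eta_t+\frac12\eta_t(B+\lambda_t)^2$. The first $T$ iterates do not depend on $\eta_{T+1}$, so we may set $\eta_{T+1}=\eta_T$. Then
\[
\sum_{t=1}^TE_t\le\frac\delta{2\eta_T}+\frac{B^2\eta_1}2+2B^2\sum_{t=2}^T\eta_t\le\tfrac12B\sqrt\delta\,(9\sqrt T-7).
\]
This is at most $\frac98B\Lambda_T$ because $\log T\ge2-2/\sqrt T$.

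\emph{Constraints.} Let $x=\sqrt{\delta/T}$. In \eqref{eq:avg} we have $y=x+x^2/2$ in case (i), and $y\le2x+x^2/2$ in case (ii). Since $e^{-z-z^2/2}\ge1-z$ for $z\ge0$, we get $c(\bar\gamma_T)\le4x$ and $c(\bar\gamma_T)\le8x$ respectively.

It remains to check $c(\bar\gamma_T)\le\frac32x(2+\log T)$ in case (ii). For $T\ge29$ the right side exceeds $8x$. For $T\le14$ it exceeds $2$, because $\delta\ge\log4$, while every iterate has $c(\gamma_t)\le2$. For $15\le T\le28$ it exceeds $7x$, and $x>0.2$. The function $\psi(x)=4(1-e^{-2x-x^2/2})$ is concave on $[0,\infty)$, with $\psi(0)=0$ and $\psi(0.2)<1.4$. So $c(\bar\gamma_T)\le\psi(x)\le7x$ in this range.
\end{proof}

\subsection{Fixed objective}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
With $\gamma=\gamma^*$ we have $E_t\ge f(\rho(\gamma_t))-f(\gamma^*)\ge0$. We may therefore replace $\eta_t$ by $\eta_T$ in \eqref{eq:E}, which gives $\sum_tE_t\le KB\sqrt{\delta T}$. This bounds both regrets. It also bounds both gaps at $\bar\gamma_T$, by the convexity of $f+Bc$ and Lemma~\ref{lem:round}.

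Next take $\lambda_1=0$ and $\lambda_t=3B$ for $t\ge2$ in \eqref{eq:key}. The left side is at least $\sum_t\eta_t(E_t+2Bc(\gamma_t))\ge2B\eta_T\sum_tc(\gamma_t)$, and the right side is at most $2K'\delta$.
\end{proof}

\section{Counterexamples}\label{app:false}

\subsection{Linear regret}

\begin{proof}[Proof of Proposition~\ref{prop:false}(a)]
We adapt the example of \citet{op}. Let $T=3k$ with $k\ge36$. Take $f_t(\gamma)=\epsilon_t(\gamma_{11}+\gamma_{22})$, where $\epsilon_t=1$ for $t\le k$ and $\epsilon_t=-1$ afterwards. By symmetry every iterate lies in $\cT$, so rounding does nothing. The trace of $\gamma_t$ is $p_t=1/(1+e^{S_t})$, where $S_t=\sum_{l<t}\epsilon_l\eta_l$. For $k<t\le3k$, comparison with integrals gives
\[
S_t\ge\sqrt\delta\,\big[(2\sqrt k-2)-(2\sqrt{3k}-2\sqrt k)\big]>\log3,
\]
so $p_t\le\frac14$. The regret against the diagonal coupling is
\[
\sum_{t\le k}(p_t-1)+\sum_{k<t\le3k}(1-p_t)\ge-k+\tfrac32k=T/6.\qedhere
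\]
\end{proof}

\subsection{Cumulative constraint violation}

The losses first concentrate the mass on a long cycle of entries. They then sustain a slow wave along this cycle, which the normalizations damp only weakly.

\begin{proof}[Proof of Proposition~\ref{prop:false}(b)]
Let $m=n$ be even and large, $T=n^8$ and $t_0=T/2$. All implied constants are absolute. Both stepsizes satisfy $\eta_t\ge n^{-4}\sqrt{2\log n}$, so a term $O(n^{-4})$ is smaller than $\eta_t$ in absolute value for large $n$.

Call rows and columns \emph{lines}. Label the rows by the even elements of $\mathbb Z/2n\mathbb Z$ and the columns by the odd ones. For $v,w$ of opposite parity, let $P_t(v,w)=P_t(w,v)$ be the entry of $n\gamma_t$ where these lines meet, and index $g_t$ in the same way. Step $t$ scales the lines $v\equiv t\pmod2$ to have sum one. The lines $w\not\equiv t$ of $P_t$ already have sum one. Call $(v,v\pm1)$ the \emph{cycle entries}, and call all other entries \emph{chords}.

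\emph{The losses.} We take $f_t=\langle g_t,\cdot\rangle$, with $g_t=1$ on the chords at all times. For $t<t_0$ let $g_t=0$ on the cycle. During this phase all lines have equal sums. So the cycle entries of $P_{t_0}$ are all equal, and its chords are at most $\exp(-\sum_{t<t_0}\eta_t)\le e^{-2n}$.

For $t\ge t_0$ put
\[
a_t=(-1)^tn^{-2}\sin\frac{t-t_0}{n^2},\qquad x_t(v)=a_t\cos\frac{\pi v}n .
\]
Each cycle entry lies on exactly one line $v\equiv t$. On this line define
\[
g_t(v,v-1)=0,\qquad\eta_tg_t(v,v+1)=\log\frac{P_t(v,v+1)}{P_t(v,v-1)}-x_{t+1}(v).
\]
The algorithm is deterministic, so these losses can be fixed in advance. By construction, and because $a_{t_0}=0$,
\begin{equation}\label{eq:wave}
P_t(w,w+1)=e^{x_t(w)}P_t(w,w-1)\qquad(t\ge t_0,\ w\not\equiv t).
\end{equation}

\emph{One step.} Suppose that the chords of $P_t$ are at most $e^{-n}$. Apply \eqref{eq:wave} to the two neighbours of a line $v\equiv t$. They have sum one and $|x_t|\le n^{-2}$, so
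\[
P_t(v,v\pm1)=\tfrac12\mp\tfrac14x_t(v\pm1)+O(n^{-4}).
\]
Since $|a_t+a_{t+1}|\le n^{-4}$, it follows that
\[
\eta_tg_t(v,v+1)=-\Big(a_t\cos\frac\pi n+a_{t+1}\Big)\cos\frac{\pi v}n+O(n^{-4})=O(n^{-4}).
\]
In particular $\|g_t\|_\infty\le1$. It also follows that the sum of line $v$, both before and after the update \eqref{eq:update}, is
\begin{equation}\label{eq:linesum}
1+a_tb(v)+O(n^{-4}),\qquad\text{where } b(v)=\tfrac12\sin\frac\pi n\,\sin\frac{\pi v}n .
\end{equation}
Hence step $t$ changes the logarithm of a chord on line $v$ by
\[
-\eta_t-a_tb(v)+O(n^{-4})\le-a_tb(v).
\]

\emph{The chords stay small.} For a given chord, the line $v$ in the last display depends only on the parity of $t$. The partial sums of $a_t$ over times of one parity are at most $n^{-2}/\sin(n^{-2})\le2$ in absolute value, and $|b|\le\frac12$. So if the chords are at most $e^{-n}$ at times $t_0,\dots,t$, then they are at most $e^{-2n+2}\le e^{-n}$ at time $t+1$. By induction, the one-step estimates hold for all $t_0\le t\le T$, and every loss is $1$-Lipschitz.

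\emph{The violation.} We have $\sin(\pi/n)\ge2/n$ and $\sum_{v\equiv t}|\sin(\pi v/n)|\ge\sum_{v\equiv t}\sin^2(\pi v/n)=n/2$. By \eqref{eq:linesum},
\[
c(\gamma_t)\ge\frac1n\sum_{v\equiv t}|a_tb(v)|-O(n^{-4})\ge\frac{|a_t|}{2n}-O(n^{-4}).
\]
The mean of $n^2|a_t|$ over $t_0\le t\le T$ tends to $2/\pi$. For large $n$ we conclude that
\[
\sum_{t=1}^Tc(\gamma_t)\ge\Big(\frac1{2\pi}-o(1)\Big)n^5\ge\frac{T^{5/8}}7 .\qedhere
\]
\end{proof}

\end{document}
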